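\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title{Tempered Self-Training Ends in a Single Gaussian:\\
Global Dynamics of Tempering and Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retraining a diffusion model on its own power-tempered samples alternates two operations that do not commute. We determine the long-run behaviour of this loop at population level, for every inverse temperature $\gamma>1$ and terminal noise variance $\tau>0$. Without real data, every initial probability law on $\R^d$ converges to a single isotropic Gaussian of variance $\gamma\tau/(\gamma-1)$. No moment, smoothness or genericity assumption is needed, and even exactly tied modes merge. For data of diameter $D$, the worst-case number of generations is $\exp\bigl((1+o(1))\frac{\gamma-1}{\gamma+1}\frac{D^2}{2\tau}\bigr)$, up to an additive $O(\log d)$. After a slight random tilt of the data, the number is logarithmic. When real data are mixed into every generation, we locate the critical synthetic fraction, up to a polynomial factor and an explicit resolution factor. Below it, the synthetic law stays where it started. Above it, generic Gaussian collapse returns and is permanent. For product data the critical fraction is exponentially small in the dimension, so no fixed share of real data protects the synthetic samples. The proofs rest on a Tweedie denoiser that tempering leaves unchanged and diffusion averages over the denoising posterior.
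\end{abstract}

\section{Introduction}
\label{sec:intro}

Samplers for generative models are usually tuned to favour likely outputs, and those outputs often return as training data. A basic model of this bias is power tempering,
\begin{equation*}
Tp=\frac{p^\gamma}{\int p^\gamma},\qquad \gamma>1.
\end{equation*}
\citet{goyal2026a} describe, through the denoising posterior, how $T$ fails to commute with Gaussian noising. They then compute the first-order effect of tempered synthetic data on score matching. That calculation concerns one gradient at $\gamma$ near one, and they leave the behaviour beyond this local regime open. Here we train each generation to optimality, allow any $\gamma>1$, and follow all generations.

Let $P_t$ denote convolution with $\mathcal N(0,tI)$. A diffusion model that learns exact scores down to a terminal noise variance $\tau$, and stops there, represents its training law convolved by $P_\tau$. If $\mu$ is the real law and a fraction $\beta\in(0,1]$ of each training set is synthetic, the successive models are
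\begin{equation}
p_0=P_\tau\mu,\qquad p_{n+1}=P_\tau\bigl[(1-\beta)\mu+\beta\,Tp_n\bigr].
\label{eq:loop}
\end{equation}
Where does this loop end, how long does it take, and how much real data is needed to stop it?

For $\beta=1$, a Gaussian variance evolves by $v\mapsto v/\gamma+\tau$, with fixed point
\begin{equation*}
\lambda=\frac{\gamma\tau}{\gamma-1}.
\end{equation*}
Other laws have no such closed form, and one might expect many other limits. Repeated tempering alone keeps symmetric modes tied forever. Moreover, the time-shift rule $TP_t\approx P_{t/\gamma}T$ is exact for Gaussians and very accurate for separated modes \citep{li2026}. If it were exact in general, every equal-weight mixture of Gaussians with covariance $\lambda I$ would be a fixed point.

We show that none of these other limits survives. For every probability measure $\mu$, there is a point $m$ such that
\begin{equation}
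p_n\longrightarrow\mathcal N(m,\lambda I)
\label{eq:introlimit}
\end{equation}
in total variation. The mechanism is the map
\begin{equation*}
M_n(x)=x+\lambda\nabla\log p_n(x),
\end{equation*}
which is constant exactly when $p_n$ is one of these Gaussians. Tracing a sample back through the denoising posteriors of earlier generations gives a Markov chain, and $M_n$ is a martingale along it. Collapse follows once this chain is shown to stay bounded and to forget its starting point. Boundedness is the main difficulty, since $\mu$ may have no moments.

The same martingale gives the time scale. Two equal point masses are the slowest data at exponential order, in every dimension, and we compute the exponent exactly. Such ties are fragile: a slight random exponential tilt of $\mu$ reduces the collapse time to logarithmically many generations.

Finally, we treat $\beta<1$. The relevant scale for the synthetic fraction is
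\begin{equation}
\beta_c=\frac{\int p_0^\gamma}{\|p_0\|_\infty^{\gamma-1}}\in(0,1],
\label{eq:betac}
\end{equation}
which compares the bulk of the density with its peak. Well below $\beta_c$, the synthetic law barely changes. Well above it, the synthetic law generically collapses to a Gaussian and never recovers, although fresh real data enter every generation.

\section{Related Work}

Existing theory for self-consuming models includes Gaussian and discrete families \citep{alemohammad2024,shumailov2024,turgeman2026}, local stability under real data \citep{bertrand2024}, and curation by a fixed reward \citep{ferbach2024}. For power-tempered samples, the training direction is identified by \citet{goyal2026a,goyal2026b}. To our knowledge, the results below are the first global convergence theorem, sharp collapse time and real-data threshold for the nonparametric loop~\eqref{eq:loop}. Appendix~\ref{app:related} compares these works in detail and credits the analytic tools we use.

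\section{The Denoiser Across Generations}
\label{sec:tools}

In this section and the next, $\beta=1$. Define
\begin{equation*}
Qu=P_\tau(u^\gamma),\qquad
G_m(x)=\gamma^{\frac{d}{2(\gamma-1)}}e^{-|x-m|^2/2\lambda},\qquad G=G_0.
\end{equation*}
Then $p_n\propto Q^np_0$, and a Gaussian integral gives $QG_m=G_m$.

\subsection{A martingale along the denoising posteriors}

Let $s_n=\nabla\log p_n$ and let $g_\tau$ be the density of $\mathcal N(0,\tau I)$. The denoising posterior of generation $n\ge1$ is the kernel
\begin{equation*}
K_n(x,\dd y)=\frac{g_\tau(x-y)\,Tp_{n-1}(y)}{p_n(x)}\,\dd y .
\end{equation*}
The \emph{ancestral chain} from $(n,x)$ starts at $X_n=x$ and draws $X_{j-1}\sim K_j(X_j,\cdot)$ for $j=n,\dots,1$.

\begin{proposition}[Denoiser martingale]
\label{prop:mart}
Fix $\lambda_0>0$, and set $\lambda_n=\lambda_{n-1}/\gamma+\tau$ and $M_n(x)=x+\lambda_ns_n(x)$. Then
\begin{equation}
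M_n=K_nM_{n-1}.
\label{eq:mart}
\end{equation}
If $\lambda_0=\tau$, then $\lambda_n\uparrow\lambda$, and each $M_n$ is the gradient of a convex function and takes values in the closed convex hull of $\supp\mu$.
\end{proposition}

\begin{proof}
Differentiate $p_n=g_\tau*Tp_{n-1}$, placing the derivative on either factor. This gives
\begin{equation*}
\int y\,K_n(x,\dd y)=x+\tau s_n(x),\qquad K_n(\gamma s_{n-1})=s_n .
\end{equation*}
Adding $\lambda_{n-1}/\gamma$ times the second identity to the first proves~\eqref{eq:mart}.

If $\lambda_0=\tau$, Tweedie's formula \citep{efron2011} says that $M_0$ is a posterior mean under $\mu$. The claim about values then follows from~\eqref{eq:mart}. For convexity, we need $e^{|x|^2/2\lambda_n}p_n$ to be log-convex. For $n=0$ it is a Laplace transform. If $Tp_{n-1}=e^{-|x|^2/2\Lambda}F$ with $\Lambda=\lambda_{n-1}/\gamma$ and $F$ log-convex, then $e^{|x|^2/2\lambda_n}p_n(x)\propto\E F(\Lambda x/\lambda_n+Z')$ for a centred Gaussian $Z'$. Averages of log-convex functions are log-convex.
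\end{proof}

\subsection{A norm that measures long-run growth}

The map $Q$ is homogeneous of degree $\gamma$, so at most one multiple of $p_0$ has iterates that neither blow up nor vanish. To find it, define for bounded $u$
\begin{equation*}
N_ku=(Q^k|u|)^{1/\gamma^k},\qquad N(u)=\lim_{k\to\infty}\|N_ku\|_\infty,\qquad H=(1+\gamma)^{\frac{d}{2(\gamma-1)}} .
\end{equation*}

\begin{proposition}[Growth norm]
\label{prop:norm}
The maps $u\mapsto N_ku(x)$ and $N$ are monotone seminorms, with $N(u)\le\|u\|_\infty$, $N(Qu)=N(u)^\gamma$ for $u\ge0$, and $N(G_m)=1$. If $u$ is $P_\tau$ applied to a finite positive measure and $x^*$ maximizes $u$, then
\begin{equation}
u(x)\ge\|u\|_\infty e^{-|x-x^*|^2/2\tau},\qquad
|\nabla\log u|^2\le\frac2\tau\log\frac{\|u\|_\infty}{u},\qquad
\|u\|_\infty\le H\,N(u).
\label{eq:smooth}
\end{equation}
\end{proposition}

\begin{proof}
For a standard Gaussian $Z$, we have $N_ku(x)=\|N_{k-1}u(x+\sqrt\tau Z)\|_{L^{\gamma^k}}$. Minkowski's inequality gives subadditivity, and $\|N_ku\|_\infty$ is nonincreasing in $k$. The other properties of $N$ are immediate.

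The function $\log u+|x|^2/2\tau$ is convex, so
\[
\log u(y)\ge\log u(x)+\nabla\log u(x)\cdot(y-x)-|y-x|^2/2\tau .
\]
Taking $x=x^*$ gives the first bound in~\eqref{eq:smooth}, and maximizing over $y$ gives the second. For $v\ge\tau$, the function $Q(e^{-|x|^2/2v})$ is a Gaussian with variance at least $\tau$ and height at least $(1+\gamma)^{-d/2}$. Iterating gives $N(e^{-|x|^2/2\tau})\ge1/H$, so the third bound follows from the first.
\end{proof}

We write
\begin{equation}
u_n=Q^n\bigl(p_0/N(p_0)\bigr),\qquad\text{so that}\qquad N(u_n)=1,\quad 1\le\|u_n\|_\infty\le H.
\label{eq:un}
\end{equation}

\section{Gaussian Collapse}
\label{sec:collapse}

\begin{theorem}[Universal Gaussian limit]
\label{thm:limit}
Let $\gamma>1$, $\tau>0$ and $\beta=1$. For every probability measure $\mu$ on $\R^d$ there is $m\in\R^d$ such that $u_n\to G_m$ and $p_n\to\mathcal N(m,\lambda I)$, in both $L^1$ and $L^\infty$. The convergence is geometric, with constants depending on $\mu,\gamma,\tau$.
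\end{theorem}

The proof is in Appendix~\ref{app:limit}. The theorem covers singular, heavy-tailed and symmetric laws. Of all the information in $\mu$, only the location $m$ survives. In particular, the loop has no non-Gaussian fixed point and no nontrivial cycle.

\subsection{The worst-case collapse time}

Let $\nu(p)=\inf\KL(p\|\Gamma)$, with the infimum over Gaussian laws $\Gamma$, be the negentropy of $p$. Let $n_*(\mu)$ be the first generation from which $\nu(p_n)\le0.01$ holds forever.

\begin{theorem}[Sharp exponent]
\label{thm:time}
Put
\begin{equation*}
J=\frac{\gamma-1}{\gamma+1}\cdot\frac{D^2}{2\tau}.
\end{equation*}
For each $\eps>0$ there is $J_0=J_0(\gamma,\eps)$ such that the following hold when $J\ge J_0$.
\begin{enumerate}
\item[(a)] In every dimension, every $\mu$ whose support has diameter at most $D$ satisfies
\[
n_*(\mu)\le e^{(1+\eps)J}+C(\gamma)\log d .
\]
\item[(b)] The law $\mu=\frac12(\delta_{-D/2}+\delta_{D/2})$ on $\R$ satisfies $n_*(\mu)\ge e^{(1-\eps)J}$.
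\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:time}. Two tied modes would persist under an exact time-shift rule. Thus $e^J$ is the time needed for the failure of commutation to accumulate and merge them.

\section{How Much Real Data Prevents Collapse}
\label{sec:real}

We return to general $\beta$. Besides $\beta_c$ from~\eqref{eq:betac}, we need the resolution term
\begin{equation*}
\omega=\log\frac{\|p_0\|_\infty}{N(p_0)}\ge0 .
\end{equation*}
It is small when the peak of the data is wide compared with $\sqrt\tau$. Indeed, $N_jp_0\ge P_{j\tau}p_0$ by Jensen's inequality. Applying~\eqref{eq:smooth} to $Q^jp_0$ therefore gives, for every $j\ge0$,
\begin{equation}
\omega\le\gamma^{-j}\log H+\log\frac{\|P_\tau\mu\|_\infty}{\|P_{(j+1)\tau}\mu\|_\infty}.
\label{eq:omega}
\end{equation}

\begin{theorem}[Critical synthetic fraction]
\label{thm:real}
There is $C=C(\gamma)$ such that the following hold for every $\zeta\in(0,\frac12]$.
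\begin{enumerate}
\item[(a)] If $\beta\le\zeta\beta_c/C$, then $\TV(Tp_n,Tp_0)\le\zeta$ for all $n$.
\item[(b)] Let $\mu$ be supported in $\{|x|\le R\}$, put $S=\max\{d,R/\sqrt\tau,1/\zeta\}$, and suppose
\begin{equation}
\beta\ge(1-\beta)\,S^{C}e^{(\gamma+1)\omega}\beta_c .
\label{eq:super}
\end{equation}
Draw $\theta$ uniformly from $[-a,a]^d$, where $a=\zeta/(R\sqrt d)$, and run~\eqref{eq:loop} with real law $\mu_\theta\propto e^{\theta\cdot x}\mu$. With probability at least $1-\zeta$,
\begin{equation*}
\sup_{n\ge C\log S}\ \inf_{m\in\R^d}\ \TV\bigl(Tp_n,\ \mathcal N(m,\tfrac\lambda\gamma I)\bigr)\le\zeta .
\end{equation*}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:real}. The tilt is drawn once and changes probabilities by a factor of at most $e^{2\zeta}$. Its role is to break ties, and Theorem~\ref{thm:time}(b) shows that it cannot be omitted. Condition~\eqref{eq:super} always holds for $\beta=1$. Hence every compactly supported law, once slightly tilted, collapses in $O(\log S)$ generations without real data.

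\begin{corollary}[Product data]
\label{cor:product}
Let $f$ be a continuous, compactly supported density on $\R$, let $\mu=f^{\otimes d}$, and put
\[
\kappa=\log\bigl(\|f\|_\infty^{\gamma-1}\big/\textstyle\int f^\gamma\bigr)>0 .
\]
Fix $\eps\in(0,\kappa)$ and then $\tau$ small enough. For all large $d$, with $\zeta=1/d$, the conclusion of Theorem~\ref{thm:real}(a) holds if $\beta\le e^{-(\kappa+\eps)d}$. The conclusion of Theorem~\ref{thm:real}(b) holds, from generation $O(\log d)$ onward, if $\beta\ge e^{-(\kappa-\eps)d}$.
\end{corollary}

\begin{proof}
As $\tau\to0$, $P_\tau f\to f$ in $L^1$ and $L^\infty$. Hence $d^{-1}\log\beta_c\to-\kappa$, and $\omega/d\to0$ by~\eqref{eq:omega}, both uniformly in $d$. For fixed $\tau$ we have $S=O(d)$.
\end{proof}

\section{Conclusion}

Alternating tempering and diffusion drives every probability law to one isotropic Gaussian. Exact ties can delay this for an exponentially long time, whose exponent we determined, while generic data collapse in logarithmic time. Real data guarantee stability below an explicit synthetic fraction, and for product data that fraction is sharp at exponential order and vanishes with the dimension.

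These statements concern the population loop with exact global tempering. They do not cover finite samples, restricted networks, or samplers that sharpen only locally. In particular, the exponentially small threshold uses the fact that exact tempering finds density peaks of very small mass. The behaviour inside the window between parts (a) and (b) of Theorem~\ref{thm:real} remains open, as does the global effect of negative extrapolation \citep{alemohammad2026}.

\clearpage
\appendix

\section{Proof of the Universal Gaussian Limit}
\label{app:limit}

In all three proof appendices we rescale space so that $\lambda=1$ and $\tau=1-1/\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Constants in this proof may depend on $\mu$, $d$ and $\gamma$. Use Proposition~\ref{prop:mart} with $\lambda_0=1$, so that $M_n=x+s_n$. Put $\ell_n=\log(H/u_n)\ge0$, and let $x_n^*$ maximize $u_n$. By~\eqref{eq:smooth} and~\eqref{eq:un},
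\begin{equation}
|M_n(x)-x|^2\le\frac{2\ell_n(x)}{\tau},\qquad
\ell_n(x)\le\log H+\frac{|x-x_n^*|^2}{2\tau},\qquad M_n(x_n^*)=x_n^* .
\label{eq:ell}
\end{equation}

\textbf{A drift inequality.}
The density of $K_j(x,\cdot)$ relative to $\mathcal N(x,\tau I)$ is $u_{j-1}^\gamma/u_j(x)$. Integrating its logarithm gives
\begin{equation}
\gamma K_j\ell_{j-1}(x)+\KL\bigl(K_j(x,\cdot)\,\|\,\mathcal N(x,\tau I)\bigr)=\ell_j(x)+(\gamma-1)\log H .
\label{eq:drift}
\end{equation}
Fix $A\ge\log H$, and start the ancestral chain from any $(n,x)$ with $\ell_n(x)\le A$. Dropping the KL term in~\eqref{eq:drift} shows inductively that $\E\ell_j(X_j)\le A$. The same identity then bounds the expected KL term. The entropy inequality, applied to the test function $|y-x|^2/4\tau$, bounds the steps. Thus
\begin{equation}
\E\ell_j(X_j)\le A,\qquad \E|X_{j-1}-X_j|^2\le C_A
\label{eq:steps}
\end{equation}
along the whole chain, with $C_A$ independent of $n$.

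\textbf{A crude localization.}
Since $u_0$ is bounded and vanishes at infinity, $u_0\le CG+\frac12$. Subadditivity gives
\[
u_j^{1/\gamma^j}=N_ju_0\le CG^{1/\gamma^j}+\tfrac12 .
\]
For a large constant $C_0$, the right side is at most $\frac34$ whenever $|x|>r_j:=C_0\gamma^{j/2}$. At such points $\ell_j\ge\gamma^j/4$. By~\eqref{eq:steps},
\begin{equation}
\Prob(|X_j|>r_j)\le4A\gamma^{-j}.
\label{eq:exit}
\end{equation}

\textbf{Uniform localization.}
Suppose $\gamma^n>4A$, so that $|X_n|\le r_n$. Let $I$ be the largest index with $|X_I|>r_I$. If there is none, then $|X_0|\le r_0$. On $\{I=i\}$ we have
\[
|X_0|\le r_{i+1}+\sum_{j=1}^{i+1}|X_{j-1}-X_j| .
\]
H\"older's inequality, \eqref{eq:steps} and~\eqref{eq:exit} give
\[
\E\bigl[|X_0|^{3/2};\,I=i\bigr]\le C_A\bigl(\gamma^{3i/4}\gamma^{-i}+(i+1)^{3/2}\gamma^{-i/4}\bigr).
\]
This is summable in $i$, so $\E|X_0|^{3/2}\le C_A$. The bound also holds for the finitely many remaining $n$, because each set $\{\ell_n\le A\}$ is bounded. With~\eqref{eq:ell} and~\eqref{eq:steps}, we obtain
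\begin{equation}
\E|M_0(X_0)|^{3/2}\le C_A .
\label{eq:ui}
\end{equation}
Now $M_n(x)=\E M_0(X_0)$ by~\eqref{eq:mart}. Hence $|M_n(x)|\le C_A$, and then $|x|\le C_A$ by~\eqref{eq:ell}. So for each $A$, the sets $\{\ell_n\le A\}$ are bounded uniformly in $n$. In particular, the sequence $x_n^*$ is bounded.

\textbf{Forgetting.}
We use the one-step argument of \citet{hairer2011}. By~\eqref{eq:drift}, $K_j\ell_{j-1}\le\ell_j/\gamma+\log H$. Fix $A_0$ with $(1-1/\gamma)A_0\ge4\log H$. Suppose $\ell_j(x)\le A_0$. By uniform localization and~\eqref{eq:ell}, the density of $K_j(x,\cdot)$ is bounded below on the unit ball about $x_{j-1}^*$, uniformly in $j$ and $x$. Two such kernels therefore overlap by at least some $c>0$.

For a small $\eta>0$, put
\[
W_j(x,x')=\mathbf 1_{x\ne x'}\bigl(1+\eta\ell_j(x)+\eta\ell_j(x')\bigr),
\]
and couple two ancestral chains maximally at each step. Let $x\neq x'$ and $L=\ell_j(x)+\ell_j(x')$. If $L\ge A_0$, the expectation of $W_{j-1}$ after one step is at most $1+\eta\frac{1+1/\gamma}{2}L$. If $L<A_0$, it is at most $1-c+\eta(A_0+2\log H)$. For small $\eta$, both bounds are at most $qW_j(x,x')$ for a fixed $q<1$. Hence
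\[
\Prob(X_0\ne X_0')\le q^n\,\E W_n(X_n,X_n').
\]
Combine this with~\eqref{eq:ui} and H\"older's inequality. Chains from $(n,x)$ and $(n,x_n^*)$ give
\[
|M_n(x)-x_n^*|\le C_Aq^{n/3}\qquad\text{on }\{\ell_n\le A\}.
\]
Chains from $(n+1,x_{n+1}^*)$ and $(n,x_n^*)$, coupled from generation $n$ on, give $|x_{n+1}^*-x_n^*|\le Cq^{n/3}$. So $x_n^*$ converges to some $m$. By~\eqref{eq:ell}, every ball lies in $\{\ell_n\le A\}$ for one $A$ and all $n$. Therefore
\begin{equation}
\nabla\log(u_n/G_m)=M_n-m=O(q^{n/3})\quad\text{uniformly on each ball.}
\label{eq:local}
\end{equation}

\textbf{Global convergence.}
Put $c_n=u_n(m)/G(0)\le H$ and $e_n=u_n-c_nG_m$. By~\eqref{eq:local}, $e_n=O(q^{n/3})$ on each ball. By uniform localization, there is one ball outside which $\gamma\max(u_n,c_nG_m)^{\gamma-1}\le\frac14$ for all $n$. Since $P_\tau$ is a contraction on $L^1$ and $L^\infty$,
\[
\|u_{n+1}-c_n^\gamma G_m\|_p\le Cq^{n/3}+\tfrac14\|e_n\|_p,\qquad p\in\{1,\infty\}.
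\]
Evaluating the case $p=\infty$ at $m$ gives the same bound for $|c_{n+1}-c_n^\gamma|\,G(0)$. Hence $\|e_{n+1}\|_\infty\le Cq^{n/3}+\frac12\|e_n\|_\infty$. So $\|e_n\|_\infty$ and $|c_{n+1}-c_n^\gamma|$ decay geometrically, and the case $p=1$ shows that $\|e_n\|_1$ does too.

Finally, $|1-c_n|=|N(u_n)-N(c_nG_m)|\le\|e_n\|_\infty$. Thus $u_n\to G_m$ geometrically in both norms, and $p_n=u_n/\|u_n\|_1$ converges as claimed.
\end{proof}

\section{Proof of the Sharp Collapse Time}
\label{app:time}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Constants now depend only on $\gamma$, unless marked otherwise. Put $R=D/2$ and take $\lambda_0=\tau$. It suffices to prove the bounds with $C\eps$ in place of $\eps$, for small $\eps$ and large $R$.

\textbf{The chain in continuous time.}
Within generation $j$, for $0\le t\le\tau$, set
\[
\Lambda=\lambda_{j-1}/\gamma+t,\qquad M=x+\Lambda\nabla\log P_tTp_{j-1}.
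\]
This interpolates between $M_{j-1}$ and $M_j$. By the proof of Proposition~\ref{prop:mart}, $M$ is a posterior average of $M_{j-1}$, so its range has diameter at most $2R$. The kernel $K_j$ is generated by the reverse diffusion
\begin{equation}
\dd X=\frac{M(X)-X}{\Lambda}\,\dd\sigma+\dd B_\sigma,
\label{eq:reverse}
\end{equation}
where $\sigma$ is reverse time and $\Lambda$ decreases at unit speed within each generation.

We compare~\eqref{eq:reverse} with the scalar process $\dd Z=-Z\,\dd\sigma/\Lambda+\dd B_\sigma$. Within a generation, $\dd(Z/\Lambda)=\dd B/\Lambda$. So each generation multiplies the mean by $\lambda_{j-1}/(\gamma\lambda_j)\le1/\gamma$. In the limit $\lambda_j=1$, the variance equation $v'=1-2v/\Lambda$ has the attracting periodic solution
\[
v=\Lambda-\frac{\gamma}{\gamma+1}\Lambda^2,\qquad \frac1\gamma\le\Lambda\le1 .
\]
Its maximum is attained in the middle of a generation and equals
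\begin{equation*}
v_*=\frac{\gamma+1}{4\gamma},\qquad\text{so that}\qquad \frac{R^2}{2v_*}=J .
\end{equation*}
Since $\lambda_j\le1$, the variance of $Z$ from any deterministic start is at most $v_*$.

\textbf{Upper bound.}
Start two copies of~\eqref{eq:reverse} from independent $X_n,X_n'\sim p_n$ and couple them by reflection \citep{lindvall1986}. Until they meet, $r=|X-X'|/2$ has unit Brownian part and drift at most $(R-r)/\Lambda$. Hence $r\le R+Z$, where $Z$ starts at $r-R$ and uses the same Brownian motion. The copies have met by the time $Z$ reaches $-R$.

We have $X_n=M_n-\lambda_ns_n$ and $\E|s_n|^2\le d/\tau$, so the initial value of $Z$ has second moment at most $C(R^2+d)$. After $C\log(d+R)$ generations, $\Prob(Z>R)\le R^{-4}$ at each later time.

From then on, observe $Z$ in the middle of every $k$-th generation, using only generations $j\ge j_0$. For large enough constants $k$ and $j_0$, depending on $\eps$, the observations satisfy
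\[
Z_{i+1}=a_iZ_i+\xi_i,\qquad 0\le a_i\le\eps,
\]
with independent centred Gaussians $\xi_i$ of variance at least $(1-\eps)v_*$. Whenever $Z_i\le R$, the conditional probability that $Z_{i+1}\le-R$ is at least $\pi_0:=e^{-(1+C\eps)J}$.

Take $l=\lceil R/\pi_0\rceil$ such steps. By Markov's inequality, at least half of them start from $Z_i\le R$, except with probability $2R^{-4}$. So the copies fail to meet with probability at most $(1-\pi_0)^{l/2}+2R^{-4}\le3R^{-4}$. By~\eqref{eq:mart} and the Gaussian logarithmic Sobolev inequality,
\[
\nu(p_n)\le\KL\bigl(p_n\,\|\,\mathcal N(\E M_n,\lambda_nI)\bigr)
\le\frac{\E|M_n(X_n)-M_n(X_n')|^2}{4\lambda_n}\le\frac{3}{\tau R^2}.
\]
This holds for every $n\ge j_0+k(l+1)+C\log(d+R)$, which proves (a).

\textbf{Lower bound: a linear comparison problem.}
Let $\mu=\frac12(\delta_{-R}+\delta_R)$, and let $t$ now denote cumulative forward time from generation $0$. The function $M$ is odd in $x$, bounded, continuous in $t$, and solves
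\[
\partial_tM=\tfrac12M''+\frac{M-x}{\Lambda(t)}M',\qquad M(0,x)=R\tanh(Rx/\tau).
\]
Put $a=(1-\eps)R$ and $\psi(x)=\tanh(ax/2)$. Define $U(t,x)=\E M(0,Y_t)$, where $Y_0=x$ and
\[
\dd Y_\sigma=\frac{a\psi(Y_\sigma)-Y_\sigma}{\Lambda(t-\sigma)}\,\dd\sigma+\dd B_\sigma .
\]
Then $U$ is odd and nondecreasing in $x$, and $U'$ is bounded on finite time intervals. It solves $\partial_tU=\frac12U''+(a\psi-x)U'/\Lambda$. We claim that
\begin{equation}
U(t,x)\ge a\psi(x)\qquad\text{for }x\ge0,\quad t\le t_1:=\tau e^{(1-9\eps)J}.
\label{eq:barrier}
\end{equation}

First let $x=a/3$. While $Y\ge\eps R$, its drift is at least $((1-2\eps)R-Y)/\Lambda$. So $Y$ dominates a copy of $(1-2\eps)R+Z$ started at $a/3$, until that copy hits $\eps R$. The copy has variance at most $v_*$. Its mean is always at least $a/3$, and at least $(1-3\eps)R$ after $C_\eps$ generations. Apply Gaussian concentration for suprema on each generation. The probability of hitting $\eps R$ is at most
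\[
C_\eps e^{-cR^2}+(2+t_1/\tau)\exp\Bigl(-\frac{((1-4\eps)R-C)^2}{2v_*}\Bigr)=o(1).
\]
Thus $U(t,a/3)\ge(1-o(1))R\ge a$ for all $t\le t_1$. By monotonicity, this gives~\eqref{eq:barrier} for $x\ge a/3$.

On $[0,a/3]$, concavity of $\psi$ gives $x\le a\psi(x)/2$ for large $R$. Since $\psi''=-a\psi\psi'$ and $\Lambda\le1$,
\[
\tfrac12\psi''+\frac{a\psi-x}{\Lambda}\psi'\ge0\qquad\text{on }[0,a/3].
\]
So $a\psi$ is a subsolution there. It lies below $U$ at $t=0$ and at both endpoints, which proves~\eqref{eq:barrier}.

\textbf{Lower bound: conclusion.}
For $x\ge0$ and $t\le t_1$, the bounded function $w=M-U$ satisfies
\[
\partial_tw-\tfrac12w''-\frac{M-x}{\Lambda}w'=\frac{(M-a\psi)U'}{\Lambda}\ge\frac{U'}{\Lambda}\,w .
\]
It vanishes at $t=0$ and at $x=0$. The maximum principle gives $M\ge U\ge a\psi$.

For $n\le e^{(1-9\eps)J}$, the score $s_n=(M_n-x)/\lambda_n$ is therefore nonnegative on $[0,3R/4]$ and at least $cR$ on $[R/4,R/2]$. Hence $p_n$ gives mass $o(1)$ to $[-R/4,R/4]$. But $p_n$ is centred, and $x=M_n-\lambda_ns_n$ shows that its standard deviation is at most $R+C$. The moment-matched Gaussian, which attains $\nu(p_n)$, thus gives this interval mass at least $0.19$. Pinsker's inequality yields $\nu(p_n)>0.01$, proving (b).
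\end{proof}

\section{Proof of the Real-Data Threshold}
\label{app:real}

Write $b=p_0$, so that $p_{n+1}=(1-\beta)b+\beta P_\tau Tp_n$. Constants depend only on $\gamma$. For $w,u\ge0$, H\"older's inequality gives
\begin{equation}
\TV(Tw,Tu)\le C\,\|w-u\|_\gamma/\|u\|_\gamma .
\label{eq:tv}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:real}(a)]
Suppose $p_n\ge b/2$ and $\|p_n\|_\infty\le2\|b\|_\infty$, as holds for $n=0$. Then $f=\beta P_\tau Tp_n$ has $\|f\|_1=\beta$ and $\|f\|_\infty\le4^\gamma(\beta/\beta_c)\|b\|_\infty$. For small $\beta/\beta_c$, both assumptions therefore pass to $p_{n+1}$. Moreover,
\[
\|f\|_\gamma^\gamma\le\|f\|_1\|f\|_\infty^{\gamma-1}\le C(\beta/\beta_c)^\gamma\|b\|_\gamma^\gamma .
\]
So $\|p_{n+1}-b\|_\gamma\le C(\beta/\beta_c)\|b\|_\gamma$, and~\eqref{eq:tv} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}(b)]
The tilt changes $b$ pointwise by a factor in $[e^{-1},e]$, so it changes $\beta_c$ and $e^\omega$ by bounded factors. From now on, $b$, $\beta_c$, $\omega$ and the iterates $u_n$ of~\eqref{eq:un} refer to $\mu_\theta$. Put
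\[
V=e^{(\gamma+1)\omega}\beta_c/\|b\|_\infty .
\]

\textbf{Step 1: the iterates without real data have mass at most $V$.}
Let $A_n=\int u_n^{\gamma+1}$. Symmetry of $P_\tau$ and H\"older's inequality give
\[
A_n=\int u_{n+1}u_{n-1}^\gamma\le A_{n+1}^{1/(\gamma+1)}A_{n-1}^{\gamma/(\gamma+1)} .
\]
Thus $A_{n+1}/A_n\ge(A_n/A_{n-1})^\gamma$, and a single increase of $A_n$ would force doubly exponential growth. But $u_n\le H$ implies that $\|u_n\|_1$ and $A_n$ grow at most exponentially. So $A_n$ is nonincreasing.

Direct substitution gives $\|u_1\|_1=e^{-\omega}V$ and $A_0\le\|u_0\|_\infty\|u_1\|_1=V$. Also $\|u_{n+1}\|_1=\int u_n^\gamma\le\|u_n\|_1^{1/\gamma}A_n^{1-1/\gamma}$. By induction, and then by Theorem~\ref{thm:limit},
\begin{equation}
\int u_n^\gamma\le V\quad(n\ge0),\qquad 1\le\|G\|_1=\|G\|_\gamma^\gamma\le V .
\label{eq:V}
\end{equation}
In addition $\log V\le CS^2$, because $\omega\le\log H$ and $\|b\|_\infty\ge b(0)\ge(2\pi\tau)^{-d/2}e^{-R^2/2\tau}$.

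\textbf{Parameters.}
Let $\rho=S^{C_0}$. The constant $C_0$ is chosen last, and no other constant depends on it. Set
\[
\delta=\rho^{-7},\qquad \delta_0=\rho^{-22},\qquad h=\rho^{-C_1},\qquad z_*=h\|G\|_1/V,
\]
with $C_1=C_1(\gamma)$ large. For large $C_0$ we have $e^{-\rho}\le z_*\le h$. If the constant in~\eqref{eq:super} is large enough, then
\begin{equation}
(1-\beta)V\|b\|_\infty/\beta\le h .
\label{eq:h}
\end{equation}
Let $n_0$ and $k$ be the least integers with $\gamma^{n_0}\ge\rho^{14}$ and $\gamma^k\ge\rho^3$.

Define $\|f\|_*=\max\{\|f\|_\infty,V^{-1/\gamma}\|f\|_\gamma\}$, and note that $\|b\|_*=\|b\|_\infty$. Say that $w$ is \emph{$(\delta',z)$-close} to $u$ if $w=e^ru+f$ with $\|r\|_\infty\le\delta'$ and $\|f\|_*\le z$.

\textbf{Step 2: the tilt gives fast entry.}
We claim that, with probability at least $1-\zeta$, there are $m$ and $|c|\le1$ such that $e^{-c}u_{n_0}$ is $(\delta/4,e^{-\rho})$-close to $G_m$.

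Take $\lambda_0=\tau$, and let $\nabla\phi_n$ be the map of Proposition~\ref{prop:mart} for the untilted law. Then $\phi_n$ is convex and $R$-Lipschitz. The identity $P_\tau(e^{\xi\cdot x}u)(x)\propto e^{\xi\cdot x}P_\tau u(x+\tau\xi)$ gives, by induction,
\begin{equation}
x+\lambda_n\nabla\log u_n(x)=\nabla\phi_n(x+y),\qquad y=\gamma^n\lambda_n\theta .
\label{eq:boost}
\end{equation}
Take $n=n_0$ and $l=\rho\sqrt d$, and put
\[
\Delta(y)=\sum_{i=1}^d\bigl[\phi_n(y+le_i)+\phi_n(y-le_i)-2\phi_n(y)\bigr].
\]
The ball $\{|x|\le\rho\}$ lies in the convex hull of the points $\pm le_i$. By convexity,
\[
0\le\phi_n(y+x)-\phi_n(y)-\nabla\phi_n(y)\cdot x\le\Delta(y)\qquad(|x|\le\rho).
\]
The $i$-th summand of $\Delta$ is nonnegative, and its integral along any line parallel to $e_i$ is at most $2Rl^2$. So $\E\Delta(y)\le dRl^2/(a\gamma^n\lambda_n)$. By Markov's inequality, $\Delta(y)\le\rho^{-8}$ with probability at least $1-\zeta$.

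On this event, put $m=\nabla\phi_n(y)$ and $e^c=u_n(0)/G_m(0)$. Since $1-\lambda_n\le\rho^{-14}$, equation~\eqref{eq:boost} gives $|\log(e^{-c}u_n/G_m)|\le\delta/4$ for $|x|\le\rho$. For $|x|>\rho$, the bound $|\nabla\phi_n|\le R$ shows that both $e^{-c}u_n$ and $G_m$ are at most $G(0)e^{-|x|^2/4}$. Their difference on this region has $\|\cdot\|_*$-norm at most $e^{-\rho}$. Finally, $N(u_n)=N(G_m)=1$ forces $|c|\le1$.

\textbf{Step 3: contraction near a Gaussian.}
We claim that if $\|r\|_\infty\le\delta$, then there are $m'$ and $|c|\le1$ such that $e^{-c}Q^k(e^rG_m)$ is $(\delta/4,e^{-\rho})$-close to $G_{m'}$.

Translate so that $m=0$, and write $Q^j(e^rG)=e^{r_j}G$. Then
\[
r_{j+1}=\log Ke^{\gamma r_j},\qquad Kf(x)=\E f\bigl(x/\gamma+\sqrt{\tau/\gamma}\,Z\bigr).
\]
Hence $\|r_j\|_\infty\le\gamma^j\delta$, and Hoeffding's lemma gives $|r_{j+1}-\gamma Kr_j|\le\frac12\gamma^{2j+2}\delta^2$. Summing these errors,
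\[
r_k(x)=\gamma^k(P_vr)(x/\gamma^k)+O(\gamma^{2k}\delta^2)\qquad\text{for some }v\ge\tau/\gamma .
\]
The gradient of $P_vr$ and the operator norm of its Hessian are at most $C\delta$, in every dimension. With $m'=\nabla P_vr(0)$, Taylor's theorem gives, for $|x|\le\rho$,
\[
r_k(x)=\gamma^kP_vr(0)+m'\cdot x+O\bigl(\delta\rho^2\gamma^{-k}+\gamma^{2k}\delta^2\bigr).
\]
The error is $O(\delta/\rho)$. Take $c=\gamma^kP_vr(0)+|m'|^2/2$, so that the affine part turns $G$ into $e^cG_{m'}$. The region $|x|>\rho$ is handled as in Step 2, using $\|r_k\|_\infty\le1$.

\textbf{Step 4: one generation with real data.}
If $w_n$ is a positive multiple of $p_n$, then
\[
w_{n+1}:=Qw_n+\frac{1-\beta}{\beta}\Bigl(\int w_n^\gamma\Bigr)b
\]
is a positive multiple of $p_{n+1}$. Suppose $w_n=e^ru+f$ is $(\delta',z)$-close to some $u\ge0$, with $\delta'\le1$ and $z\le\sqrt h$. We claim that
\begin{equation}
w_{n+1}\ \text{ is }\ \Bigl(\gamma(\delta'+\delta_0),\ \tfrac13z^{(1+\gamma)/2}+\frac{Ch}{V}\int u^\gamma\Bigr)\text{-close to }Qu .
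\label{eq:onestep}
\end{equation}
Where $|f|\le\frac12\delta_0e^ru$, absorb $f$ into the exponent. Elsewhere, keep $w_n^\gamma-(e^ru)^\gamma$ as an additive error. This gives
\[
w_n^\gamma=e^{r'}u^\gamma+f',\qquad \|r'\|_\infty\le\gamma(\delta'+\delta_0),\qquad |f'|\le(3|f|/\delta_0)^\gamma .
\]
By positivity, $P_\tau(e^{r'}u^\gamma)=e^{r''}Qu$ with $\|r''\|_\infty\le\|r'\|_\infty$. Both $\|f'\|_\infty$ and $\|f'\|_1/V$ are at most $(3z/\delta_0)^\gamma$, and by interpolation so is $\|P_\tau f'\|_*$. By~\eqref{eq:h}, the real-data term has norm at most
\[
\frac hV\int w_n^\gamma\le Ch\Bigl(z^\gamma+\frac1V\int u^\gamma\Bigr).
\]
For large $C_1$ we have $(3z/\delta_0)^\gamma+Chz^\gamma\le\frac13z^{(1+\gamma)/2}$ whenever $z\le\sqrt h$. This proves~\eqref{eq:onestep}.

\textbf{Step 5: all generations.}
Start from $w_0=u_0$, and apply~\eqref{eq:onestep} with $u=u_n$ for $n<n_0$. By~\eqref{eq:V}, the additive error stays below $Ch$. The multiplicative error stays below $C\gamma^{n_0}\delta_0\le\delta/4$. By Step 2, after multiplying $w_{n_0}$ by $e^{-c}$, it is $(\delta,Ch)$-close to some $G_m$.

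Continue in blocks of $k$ generations. At the start of a block, write $w_n=e^rG_m+f$ with $\|r\|_\infty\le\delta$. Apply~\eqref{eq:onestep} with $u=Q^j(e^rG_m)$ for $0\le j<k$. These functions lie within a factor $e^{\gamma^k\delta}\le2$ of $G_m$, so $\int u^\gamma\le C\|G\|_1$. The multiplicative error accumulated in the block is at most $C\gamma^k\delta_0\le\delta/4$. At the end of the block, multiply $w$ by the factor $e^{-c}\le3$ from Step 3. It is then close to a new $G_{m'}$, with multiplicative error at most $\delta/2$.

Including these rescalings, the additive errors satisfy
\[
z_{n+1}\le z_n^{(1+\gamma)/2}+Cz_*\qquad(n\ge n_0).
\]
They remain $O(h)$, so the blocks can be repeated forever. They also decrease doubly exponentially until they are $O(z_*)$. Since $z_*\ge e^{-\rho}$, this takes $O(\log\rho)$ generations. For every later $n$, with $m$ the centre of the current block, \eqref{eq:V} gives
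\[
\frac{\|w_n-G_m\|_\gamma}{\|G\|_\gamma}\le C\gamma^k\delta+Cz_*\Bigl(\frac{V}{\|G\|_1}\Bigr)^{1/\gamma}\le C\rho^{-4}+Ch .
\]
Now $Tw_n=Tp_n$ and $TG_m=\mathcal N(m,I/\gamma)$. Inequality~\eqref{eq:tv} completes the proof.
\end{proof}

\section{Extended Related Work}
\label{app:related}

\paragraph{Tempering and self-training.}
The starting point of this paper is \citet{goyal2026a}, from whom we take the model of power-tempered synthetic data and the focus on the denoising posterior. Their companion paper \citep{goyal2026b} identifies the likelihood-training direction with R\'enyi-entropy descent. Both analyse the direction in which self-training moves a given model. Our results describe where repeated retraining leads.

\paragraph{Model collapse.}
\citet{shumailov2024} and \citet{alemohammad2024} prove collapse in discrete or Gaussian models, and the latter study sampling bias as a shrinkage of the Gaussian covariance. \citet{turgeman2026} give a sharp real-data criterion for iterative Gaussian estimation. In those Gaussian analyses the parametric form is assumed. Theorem~\ref{thm:limit} shows that it emerges from arbitrary data.

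\citet{bertrand2024} prove local stability when the initial model is accurate and the real fraction is large enough. Theorem~\ref{thm:real} shows that a fixed tempering bias can push the required real fraction exponentially close to one. \citet{dohmatob2025} find that small synthetic fractions harm regression, through a different mechanism. \citet{ferbach2024} analyse nonparametric retraining with curation by a fixed reward. In~\eqref{eq:loop} the reward is the model's own changing log-density.

\paragraph{Nonlinear power methods and parabolic equations.}
The iteration $u\mapsto Qu$ is the power method of \citet{boyd1974} for the norm of $P_\tau$ from $L^{1+1/\gamma}$ to $L^{1+\gamma}$. The H\"older step at the start of Appendix~\ref{app:real}, Step 1, is its standard monotonicity property. These exponents lie outside the range where nonlinear Perron--Frobenius theory gives global convergence. \citet{lieb1990} proved that the maximizers are Gaussian, and heat-flow monotonicity \citep{carlen2004} is another route to stationary statements of this kind. Theorem~\ref{thm:limit} adds that the iteration reaches a maximizer from every smoothed probability law.

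The continuous-time analogue is the heat equation with a logarithmic nonlinearity, studied by \citet{alfaro2017}. For semilinear parabolic equations on $\R^d$, \citet{busca2002} prove convergence to an equilibrium under spatial decay assumptions. Our proof needs no rate of decay.

\paragraph{Tools.}
The iterated norms $N_k$ have the form of the Parisi recursion. Representing such recursions by a controlled diffusion, along which the gradient is a martingale, is standard in spin-glass theory \citep{auffinger2015}. The forgetting estimate follows \citet{hairer2011}. Reflection coupling is due to \citet{lindvall1986}, and \citet{conforti2023} uses it to study the long-time behaviour of Hamilton--Jacobi--Bellman equations.

\end{document}
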